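# Mini-batch Stochastic ADMMs with Optimal Complexity at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Chen showed that mini-batch stochastic ADMM finds an $\epsilon$-stationary point of a nonconvex nonsmooth problem with $O(\epsilon^{-2})$ stochastic gradients. Faster stochastic ADMMs have required the sampled gradients themselves to be smooth. We determine the optimal complexity when the noise has only bounded variance and all smoothness belongs to the mean loss. If the $p$-th derivative of this loss is $L_p$-Lipschitz, with $L_p=\infty$ allowed for $p\ge2$, the complexity has order $\epsilon^{-3/2}\inf_p(L_p/\sqrt\epsilon)^{1/p}$. This gives $\Theta(\epsilon^{-3/2-1/(2p)})$ at a finite order $p$ and $\Theta(\epsilon^{-3/2}\log(1/\epsilon))$ for analytic losses. One estimator, using as few as three stochastic gradients per iteration, attains all of these rates. The regularizer may be nonconvex, the gradient may be unbounded, and the constraint matrices may have any rank. The lower bound holds for all randomized algorithms and treats all orders of smoothness simultaneously.

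## 1 Introduction

Stochastic gradient methods are the standard solvers for large learning problems of the form
$$\min_x\ f(x)+g(x),\tag{1}$$
where $f$ is an average or expected loss and $g$ is a regularizer. Throughout, $\epsilon$ bounds a *squared* stationarity residual, and quoted rates are translated to this convention. With a Lipschitz gradient and bounded variance, SGD and its proximal versions use $O(\epsilon^{-2})$ stochastic gradients [2, 3], which is optimal [4]. Variance reduction (VR) gives $O(\epsilon^{-3/2})$ [5, 6], provided that the sampled gradients are Lipschitz in mean square.

Structured penalties, such as the graph-guided fused Lasso, lead instead to
$$\min_x\ f(x)+g(Ax),\tag{2}$$
for which the alternating direction method of multipliers (ADMM) is a natural choice. Stochastic ADMM was first analyzed for convex problems [7], and deterministic ADMM was later analyzed for nonconvex ones [8, 9]. Huang and Chen [1, Theorem 1] treated the nonconvex stochastic method without VR. Assuming a bounded gradient and a rank condition, they obtained $O(1/\epsilon)$ iterations with mini-batches of size $O(1/\epsilon)$. SPIDER-ADMM [10] and SMADMM [11] reduce the total to $O(\epsilon^{-3/2})$, again for smooth samples. They therefore exclude losses with kinks, even when averaging over the data makes $f$ analytic.

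For unconstrained problems, smoothness of $f$ alone is known to help. A Lipschitz Hessian gives the exponent $7/4$ [12, 13]. He [14] obtained $\tilde O(\epsilon^{-3/2-1/(2p)})$ at each fixed order $p$, using $p-1$ extrapolations per iteration and a constant containing $p^{2p}$. The methods of [13, 14] rely on normalized steps, whereas a nonconvex proximal step can jump arbitrarily far. Moreover, for deterministic first-order methods, constraints remove the gain from higher-order smoothness altogether [15].

**Table 1.** Stochastic gradients needed for an $\epsilon$-stationary point. Every row assumes that $\nabla f$ is Lipschitz.

| Method | Further smoothness | Constraint matrices | Complexity |
|---|---|---|---|
| STOC-ADMM [1] | none | rank condition | $O(\epsilon^{-2})$ |
| VR ADMMs [10, 11] | of the samples | rank condition | $O(\epsilon^{-3/2})$ |
| He [14] | of $f$, order $p$ | unconstrained, $g=0$ | $\tilde O_p(\epsilon^{-3/2-1/(2p)})$ |
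| This paper | of $f$, order $p\ge1$ | arbitrary | $\Theta(\epsilon^{-3/2-1/(2p)})$ |
| This paper | $f$ analytic | arbitrary | $\Theta(\epsilon^{-3/2}\log\frac1\epsilon)$ |

Two questions remain.

1. *Can stochastic ADMM improve on $O(\epsilon^{-2})$ with no continuity assumption on the noise?*
2. *What is the optimal complexity for a given sequence of derivative bounds, finite or infinite?*

We answer both for the problem studied in [1]:
$$\min_{x,y}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=c.\tag{3}$$
Let $\sigma^2$ bound the variance, let $\Delta$ bound the initial gap, and let $L_p$ be a Lipschitz constant of $\nabla^pf$, with $L=L_1$. Define
$$\tau(\epsilon)=\inf_{p\ge1}\Big(\frac{L_p}{\sqrt\epsilon}\Big)^{1/p},\qquad 
\mathcal N(\epsilon)=\frac{\sigma^2}{\epsilon}+\frac{\sigma\big(L+\sigma\tau(\epsilon)\big)\Delta}{\epsilon^{3/2}}.\tag{4}$$
Our contributions are the following.

1. When $\operatorname{Im}B\subseteq\operatorname{Im}A$, a single-loop ADMM uses $O(\mathcal N(\epsilon))$ stochastic gradients, up to the conditioning of $A$. It can run with mini-batch size one, or keep the $O(1/\epsilon)$ iteration count of [1] (Theorem 1).
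2. A variant handles arbitrary $A$ and $B$ with $O(\mathcal N(\epsilon))$ stochastic gradients and an absolute constant (Theorem 2). It also has a finite-sum form (Theorem 3).
3. Every randomized algorithm needs $\Omega(\sigma^2\tau(\epsilon)\Delta\epsilon^{-3/2})$ stochastic gradients, with a constant independent of the sequence $(L_p)$ (Theorem 4).

To our knowledge, the resulting characterization for infinite-order classes is new even without constraints. If only $L_1$ is finite, we recover the unimprovable exponent of [1] without its bounded-gradient assumption, its rank condition, or its large mini-batch at every iteration.

### 1.1 Notations

The symbol $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For functions on $\mathbb R$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual Lebesgue norms, and $*$ is convolution. We write $A^+$ for the pseudoinverse, $\phi_A$ for the least positive eigenvalue of $A^TA$, and $\kappa=\|A\|^2/\phi_A$. The limiting subdifferential is $\partial g$. In the theorems, $O(\cdot)$ hides only absolute constants.

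## 2 Nonconvex Mini-batch Kernel-Transport ADMM

This section introduces the gradient estimator and the single-loop method, called KT-ADMM. Problem (3) has the augmented Lagrangian
$$\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2.$$

**Assumption 1.** At every $x$, an oracle returns $G(x,\xi)$ with $\mathbb EG(x,\xi)=\nabla f(x)$ and $\mathbb E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

Our algorithms draw an independent $\xi$ at every call. Fix, once for all problems, even real Schwartz functions $J,K$ on $\mathbb R$ such that
$$J\ge0,\qquad \int J=\int K=1,\qquad \int|z|J(z)\,dz\le1,\qquad K*J=J.\tag{5}$$
To obtain $J$, square a nonzero even real Schwartz function with compactly supported Fourier transform, then dilate and normalize. For $K$, take a smooth, even, compactly supported Fourier transform equal to one on the support of $\widehat J$.

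Given an integer $b\ge1$, put
$$\Lambda=L+\sigma\tau(\sigma^2/b),\qquad r=\sigma/\Lambda.\tag{6}$$
For $x'\ne x$, let $\delta=\|x'-x\|$ and $u=(x'-x)/\delta$. Draw $\bar x$ uniformly from the segment $[x,x']$, and independently draw $Z$ with density $|K'|/\|K'\|_1$. Define
$$D(x,x')=\frac{\delta\|K'\|_1}{2r}\operatorname{sign}K'(Z)\,\big[G(\bar x-rZu,\xi)-G(\bar x+rZu,\xi')\big],\tag{7}$$
and set $D(x,x)=0$. This estimates $\nabla f(x')-\nabla f(x)$ from two calls, whatever the order of smoothness.

Choose a mini-batch size $1\le M\le b$ and let $\alpha=M/b$. Let $v_0$ be the average of $b$ calls at $x_0$, and update
$$v_{t+1}=(1-\alpha)(v_t+\bar D_t)+\alpha\bar G_{t+1}.\tag{8}$$
Here $\bar D_t$ averages $M$ independent copies of $D(x_t,x_{t+1})$, and $\bar G_{t+1}$ averages $M$ calls at $x_{t+1}$.

Randomized kernel differences go back to Polyak and Tsybakov [17], and flat-top kernels such as $K$ are classical in approximation and density estimation [18]. Recursion (8) follows STORM [6] and its Hessian-vector versions [19, 20].

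**Algorithm 1 (KT-ADMM).**

1. **Input:** a feasible pair $(x_0,y_0)$ and parameters $b,M,T,\mu,\rho$.
2. Compute $v_0$ and set $\lambda_0=(A^T)^+v_0$.
3. For $t=0,\dots,T-1$:
   - $y_{t+1}\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t)$;
   - $x_{t+1}=\arg\min_x\ \langle v_t-A^T\lambda_t,x\rangle+\frac\mu2\|x-x_t\|^2+\frac\rho2\|Ax+By_{t+1}-c\|^2$;
   - $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c)$;
   - compute $v_{t+1}$ by (8).
4. **Output:** for $t$ uniform in $\{0,\dots,T-1\}$, the triple
$$\hat x_t=x_{t+1}-A^+(Ax_{t+1}+By_{t+1}-c),\quad \hat y_t=y_{t+1},\quad \hat\lambda_t=\lambda_t-\rho(Ax_t+By_{t+1}-c).$$

### 2.1 Convergence Analysis of KT-ADMM

**Assumption 2.** Numbers $L_p\in(0,\infty]$, $p=1,2,\dots$, are given, with $L=L_1<\infty$. Whenever $L_p<\infty$, the derivative $\nabla^pf$ exists and is $L_p$-Lipschitz.

**Assumption 3.** The function $g$ is proper and lower semicontinuous, and the $y$-subproblems have measurably selected minimizers. Both $f^*=\inf f$ and $g^*=\inf g$ are finite. The starting pair is feasible, and $f(x_0)+g(y_0)-f^*-g^*\le\Delta$.

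**Assumption 4** (this section only). $A\ne0$ and $\operatorname{Im}B\subseteq\operatorname{Im}A$.

Taking $L_p=\infty$ for $p\ge2$ gives the smoothness assumption of [1]. Assumption 4 holds whenever $A$ has full row rank. We use the stationarity criterion of [1].

**Definition 1.** A random triple $(x,y,\lambda)$ is $\epsilon$-stationary for (3) if each of
$$\mathbb E\|Ax+By-c\|^2,\qquad \mathbb E\|\nabla f(x)-A^T\lambda\|^2,\qquad \mathbb E\operatorname{dist}(B^T\lambda,\partial g(y))^2$$
is at most $\epsilon$.

Define the absolute constant $c_K=\max\{1+\|K\|_1,\ \|K'\|_1(\tfrac12+\mathbb EZ^2)^{1/2}\}$. For the rest of the paper, set
$$\Gamma=\frac{3c_K\Lambda\sqrt b}{M},\qquad \mu=5(L+\Gamma),\qquad M_*=\min\{b,\lceil\Lambda\sqrt b/L\rceil\}.\tag{9}$$
Write $e_t=v_t-\nabla f(x_t)$ and $s_t=x_{t+1}-x_t$.

**Lemma 1.** *Under Assumptions 1 and 2, for all $x,x'$,*
$$\|\mathbb ED(x,x')-\nabla f(x')+\nabla f(x)\|\le\frac{c_K\Lambda}{\sqrt b}\|x'-x\|,\qquad 
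\mathbb E\|D(x,x')\|^2\le c_K^2\Lambda^2\|x'-x\|^2.$$

The proof is in Appendix A.1. Thus $\Lambda$ acts as a mean-square smoothness constant, although the oracle need not have one. The bounds hold for steps of every length, so no normalization is needed.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and each $x_{t+1}$ is determined before the samples in (8) are drawn. With $\nu=\sigma^2/b$,*
$$\sum_{t<T}\mathbb E\|e_t\|^2\le2T\nu+\Gamma^2\sum_{t<T}\mathbb E\|s_t\|^2.$$

The proof is in Appendix A.2. The next lemma bounds the steps in terms of the errors.

**Lemma 3.** *Suppose Assumptions 2–4 hold and $\rho=280\mu/\phi_A$. For Algorithm 1, let*
$$\mathcal E=\sum_{t<T}\|e_t\|^2,\qquad S=\mu^2\sum_{t<T}\|s_t\|^2,\qquad S_A=\mu\rho\sum_{t<T}\|As_t\|^2.$$
*On every sample path,*
$$S+4S_A\le8\mu\Delta+9\mathcal E,\qquad 
\sum_{t<T}\|\nabla f(\hat x_t)-A^T\hat\lambda_t\|^2\le9\mathcal E+210\kappa(S+4S_A).$$

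Appendix A.3 proves this by the augmented Lagrangian descent argument of [8, 9].

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\rho=280\mu/\phi_A$. The output of Algorithm 1 satisfies $A\hat x+B\hat y=c$, $B^T\hat\lambda\in\partial g(\hat y)$, and*
$$\mathbb E\|\nabla f(\hat x)-A^T\hat\lambda\|^2\le6400\kappa\Big(\frac{\mu\Delta}{T}+\frac{\sigma^2}{b}\Big).\tag{10}$$
*For $0<\epsilon\le\min\{\sigma^2,L\Delta\}$, choose*
$$b=\lceil12800\kappa\sigma^2/\epsilon\rceil,\qquad 1\le M\le M_*,\qquad T=\lceil12800\kappa\mu\Delta/\epsilon\rceil.$$
*Then the output is $\epsilon$-stationary, and the algorithm makes $O(\kappa^2\mathcal N(\epsilon))$ oracle calls. If $M=M_*$, then $\mu=O(L)$ and $T=O(\kappa L\Delta/\epsilon)$.*

The proof is in Appendix A.4. When $L_p<\infty$, the choice $M=M_*$ keeps the constant step size and $O(1/\epsilon)$ iterations of [1], while the mini-batch size falls from $O(\epsilon^{-1})$ to $O(\epsilon^{-1/2-1/(2p)})$. The choice $M=1$ has the same total complexity and uses three calls per iteration after initialization.

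## 3 Nonconvex Mini-batch KT-ADMM without a Rank Condition

Assumption 4 fails for $B=-I$ and a tall matrix $A$, as in the overlapping group Lasso. The theorem in [1] is also stated for full column rank. However, its proof recovers $\lambda$ from $A^T\lambda$ by a pseudoinverse, which requires $\lambda\in\operatorname{Im}A$. Full column rank does not ensure this. It does not even ensure feasibility, as $A=(1,0)^T$, $B=0$, $c=(0,1)^T$ shows.

For arbitrary matrices, we use the penalty form of the alternating updates, in which the multiplier is recomputed at each sweep. This is related to the envelope smoothing of [21]. As in gradient sliding [22], several sweeps share one gradient estimate.

**Algorithm 2 (Sliding KT-ADMM).**

1. **Input:** a feasible pair $(x_0,y_0)$ and parameters $b,M,T,\mu,\rho$.
2. Compute $v_0$ and set $m=\max\{1,\lceil\rho\|A\|^2/\mu\rceil\}$.
3. For $t=0,\dots,T-1$:
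   - set $z_{t,0}=x_t$;
   - for $k=0,\dots,m-1$, compute
$$\begin{aligned}y_{t,k}&\in\arg\min_y\mathcal L_\rho(z_{t,k},y,0),\\ \lambda_{t,k}&=-\rho(Az_{t,k}+By_{t,k}-c),\\ z_{t,k+1}&=z_{t,k}-(v_t-A^T\lambda_{t,k})/(m\mu);\end{aligned}$$
   - set $x_{t+1}=z_{t,m}$ and compute $v_{t+1}$ by (8).
4. **Output:** $(z_{t,k},y_{t,k},\lambda_{t,k})$ for a uniform pair $(t,k)$ with $t<T$ and $k<m$.

### 3.1 Convergence Analysis of Sliding KT-ADMM

Define
$$P(x)=\min_y\mathcal L_\rho(x,y,0),\qquad Y_{t,k}=\frac1m\sum_{i<k}\|v_t-A^T\lambda_{t,i}\|^2.$$

**Lemma 4.** *Under Assumptions 2 and 3, for $0\le k\le m$,*
$$\mu^2\|z_{t,k}-x_t\|^2\le Y_{t,k},\qquad P(z_{t,k})\le P(x_t)-\frac{Y_{t,k}}{4\mu}+\frac{2\|e_t\|^2}{\mu}.$$

The proof is in Appendix B.1. Neither inequality has a coefficient depending on $A$, $B$ or $\rho$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, with $A$ and $B$ arbitrary. For $0<\epsilon\le\min\{\sigma^2,L\Delta\}$, choose*
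$$b=\lceil168\sigma^2/\epsilon\rceil,\qquad 1\le M\le M_*,\qquad T=\lceil40\mu\Delta/\epsilon\rceil,\qquad \rho=6\Delta/\epsilon.$$
*Algorithm 2 returns an $\epsilon$-stationary point using $O(\mathcal N(\epsilon))$ oracle calls and $T+O(\|A\|^2\Delta^2/\epsilon^2)$ sweeps.*

The proof is in Appendix B.2. Removing the rank condition costs additional sweeps, but the sample bound is independent of the matrices.

For a finite sum, we can instead refresh the estimate at random times, as in PAGE [23].

**Theorem 3.** *Suppose Assumptions 1–3 hold, $f=\frac1n\sum_if_i$, and $G=\nabla f_i$ for a uniform index $i$. Let $0<\epsilon\le L\Delta$. Run Algorithm 2 with $b=n$, with $M,T,\rho$ as in Theorem 2, with $v_0=\nabla f(x_0)$, and with (8) replaced by*
$$v_{t+1}=\begin{cases}\nabla f(x_{t+1})&\text{with probability }\alpha,\\ v_t+\bar D_t&\text{otherwise.}\end{cases}$$
*The output is $\epsilon$-stationary, and the expected number of component gradients is*
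$$O\Big(n+\sqrt n\,\big(L+\sigma\tau(\sigma^2/n)\big)\Delta/\epsilon\Big).$$

The proof is in Appendix B.3. No Lipschitz constant of an individual $\nabla f_i$ appears.

## 4 Lower Bound at Every Order of Smoothness

We use the oracle model of [4]. In each round, a randomized algorithm chooses one or more points and receives $G(\cdot,\xi)$ at those points, for one fresh $\xi$. Each point counts as a call. This model includes the online methods of [5, 6, 10, 11, 14].

For a single fixed $p$, the lower-bound exponent can be obtained by rescaling the chain constructions of [4, 16]. Those constructions have order-dependent constants. They also use gates that vanish on an interval, so they are not analytic. We replace them by a chain whose derivatives grow only geometrically with the order.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, for every integer $H\ge1$, some $\Phi\in C^\infty(\mathbb R^H)$ has the following properties.*

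- *(a) $|\Phi|\le C_0H$ and $|\partial_j\Phi|\le C_0$ for all $j$.*
- *(b) Its directional derivatives satisfy $|\partial_u^k\Phi|\le C_0^k\|u\|^k$ for all $k\ge2$.*
- *(c) If $k\ge0$ and $z_j=0$ for all $j>k$, then $\partial_j\Phi(z)=0$ for all $j>k+1$.*
- *(d) If $|z_H|<1$, then some $j$ has $|z_j|<1$ and $|\partial_j\Phi(z)|\ge3/4$.*

The proof is in Appendix C.1. Property (c) requires exact zeros, so small nonzero coordinates can reveal later links of the chain. We hide this information with a second, much rarer, noise event.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let $(L_p)$, $\sigma$, $\Delta$ and $\epsilon$ satisfy*
$$0<\sqrt\epsilon\le c_*\min\{\sigma,\Delta\tau(\epsilon)\}.$$
*In sufficiently large dimension, every randomized algorithm making at most*
$$c_*\,\sigma^2\tau(\epsilon)\Delta/\epsilon^{3/2}$$
*calls fails to return an $\epsilon$-stationary point on some instance satisfying Assumptions 1–4. The instance has $g=0$, $A=I$, $B=-I$ and $c=0$.*

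The proof is in Appendix C.2. In their common range, Theorems 2 and 4 match up to an absolute constant whenever $\sigma\tau(\epsilon)\ge L$.

If $L_p^{1/p}\to\infty$, then $\tau(\epsilon)\to\infty$ as $\epsilon\to0$, so all these conditions hold for small $\epsilon$. This includes every finite-order class. If $0<\liminf_pL_p^{1/p}<\infty$, both bounds have order $\epsilon^{-3/2}$ in the accuracy.

## 5 Examples

Consider the bounds $L_p=a\gamma^{-p}(p!)^\beta$, where $a,\gamma>0$ and $\beta\ge0$. Put $\ell=\log(a/\sqrt\epsilon)$. Since $p/e\le(p!)^{1/p}\le p$, as $\epsilon\to0$ we have
$$\tau(\epsilon)\asymp\gamma^{-1}\inf_pp^\beta e^{\ell/p}\asymp\gamma^{-1}\ell^\beta.$$
The case $\beta=1$ is the analytic class referred to above. It contains the sigmoid loss used in [1], by Cauchy's estimates on the strip $|\operatorname{Im}z|\le\pi/2$.

**Table 2.** Dependence on $\epsilon$, with the other parameters fixed.

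| Smoothness of $f$ | Optimal number of calls | Mini-batch sufficient for $T=O(1/\epsilon)$ |
|---|---|---|
| order $p$ | $\epsilon^{-3/2-1/(2p)}$ | $\epsilon^{-1/2-1/(2p)}$ |
| $\beta>0$ | $\epsilon^{-3/2}\log^\beta(1/\epsilon)$ | $\epsilon^{-1/2}\log^\beta(1/\epsilon)$ |
| $\beta=0$ | $\epsilon^{-3/2}$ | $\epsilon^{-1/2}$ |

For an example with nonsmooth samples, take robust regression with
$$f(x)=\mathbb E\,\psi(o-w^Tx),\qquad \psi(t)=\min\{|t|,1\}.$$
Suppose $\|w\|\le1$ and the response $o$ is a function of $w$ plus independent $N(0,\gamma^2)$ noise. The sampled gradient has jumps, so the smoothness assumptions of [10, 11] fail.

Let $\psi_\gamma(t)=\mathbb E\psi(t+\gamma\zeta)$ with $\zeta\sim N(0,1)$. Gaussian integration by parts gives
$$\psi_\gamma^{(p+1)}(t)=\gamma^{-p}\,\mathbb E[\psi'(t+\gamma\zeta)\mathrm{He}_p(\zeta)],$$
where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_p(\zeta)^2=p!$. We may therefore take $\sigma=1$ and $L_p=\gamma^{-p}\sqrt{p!}$. Theorem 2 gives $O(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$ calls for any regularizer and constraints satisfying Assumption 3.

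## 6 Conclusion

Smoothness of the mean loss is enough to accelerate nonconvex stochastic ADMM, and the single quantity $\tau(\epsilon)$ determines the optimal gain. For analytic losses, the complexity is exactly one logarithmic factor above the rate available with smooth samples. Our optimality claims concern stochastic gradient calls in the model of Section 4. We do not claim that the sweep count in Theorem 2 or the finite-sum bound in Theorem 3 is optimal.

## Appendix A: Convergence Analysis of KT-ADMM

### A.1 Proof of Lemma 1

Assume $x'\ne x$ and let $\varphi(t)=\nabla f(x+tu)$. Write $K_r(t)=K(t/r)/r$, and define $J_r$ similarly. Since $K'$ is odd,
$$(K_r*\varphi')(t)=\frac1{2r}\int K'(z)\,[\varphi(t-rz)-\varphi(t+rz)]\,dz.$$
Averaging (7) therefore gives
$$\mathbb ED(x,x')-\nabla f(x')+\nabla f(x)=\int_0^\delta(K_r*\varphi'-\varphi')(t)\,dt.\tag{11}$$

By (6), $1/r>\tau(\sigma^2/b)$. Hence some $p$ satisfies $L_pr^p\le\sigma/\sqrt b$. For this $p$, we have $\|\varphi^{(p)}\|_\infty\le L_p$, with the last derivative taken almost everywhere. The lower derivatives grow at most polynomially, so differentiation commutes with the convolutions below.

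We use a Jackson-type argument. Let $Q\psi=\psi-J_r*\psi$. By (5), $\|Q\psi\|_\infty\le r\|\psi'\|_\infty$ for Lipschitz $\psi$. Iterating gives
$$\|Q^{p-1}\varphi'\|_\infty\le L_pr^{p-1}\le\Lambda/\sqrt b.$$
Because $K_r*J_r=J_r$, replacing $\psi$ by $Q\psi$ leaves $\psi-K_r*\psi$ unchanged. Consequently
$$\|\varphi'-K_r*\varphi'\|_\infty\le(1+\|K\|_1)\|Q^{p-1}\varphi'\|_\infty\le c_K\Lambda/\sqrt b.$$
With (11), this proves the bias bound.

Given $\bar x$ and $Z$, the bracket in (7) has second moment at most $2\sigma^2+4L^2r^2Z^2$. Since $\sigma/r=\Lambda\ge L$,
$$\mathbb E\|D\|^2\le\delta^2\|K'\|_1^2\big(\tfrac12\Lambda^2+L^2\mathbb EZ^2\big)\le c_K^2\Lambda^2\delta^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Let $\mathbb E_t$ condition on the history through $x_{t+1}$, and put $\beta_t=\mathbb E_t\bar D_t-\nabla f(x_{t+1})+\nabla f(x_t)$. Then
$$e_{t+1}=(1-\alpha)(e_t+\beta_t)+(1-\alpha)(\bar D_t-\mathbb E_t\bar D_t)+\alpha(\bar G_{t+1}-\nabla f(x_{t+1})).$$
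The last two terms are conditionally independent and centered. Convexity of the squared norm and Lemma 1 give
$$\mathbb E_t\|e_{t+1}\|^2\le(1-\alpha)\|e_t\|^2+\frac{\|\beta_t\|^2}{\alpha}+\frac{c_K^2\Lambda^2\|s_t\|^2}{M}+\frac{\alpha^2\sigma^2}{M}.$$
Since $\alpha b=M$, Lemma 1 also gives $\|\beta_t\|^2/\alpha\le c_K^2\Lambda^2\|s_t\|^2/M$. In particular,
$$\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac\alpha2\Big)\|e_t\|^2+\frac{3c_K^2\Lambda^2}{M}\|s_t\|^2+\alpha\nu.\tag{12}$$
Starting from $\mathbb E\|e_0\|^2\le\nu$, induction yields
$$\mathbb E\|e_t\|^2\le2\nu+\frac{3c_K^2\Lambda^2}{M}\sum_{i<t}(1-\alpha/2)^{t-1-i}\,\mathbb E\|s_i\|^2.$$
Sum over $t<T$ and use $6c_K^2\Lambda^2/(M\alpha)\le\Gamma^2$. $\blacksquare$

### A.3 Proof of Lemma 3

*Multiplier increments.* Feasibility and Assumption 4 imply that every vector $Ax+By-c$ lies in $\operatorname{Im}A$. Thus $\lambda_{t+1}-\lambda_t\in\operatorname{Im}A$.

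The optimality condition of the $x$-update is $A^T\lambda_{t+1}=v_t+\mu s_t$. Put $R_t=A^T\lambda_t-\nabla f(x_t)$. Since $L\le\mu$,
$$\|R_{t+1}\|^2\le2\|e_t\|^2+8\mu^2\|s_t\|^2.\tag{13}$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}A^T$. Then
$$A^T(\lambda_{t+1}-\lambda_t)=\Pi(e_t+\mu s_t-R_t),\qquad \Pi R_0=\Pi e_0.$$
By (13), $\sum_{t<T}\|\Pi R_t\|^2\le3\mathcal E+8S$. Therefore
$$\phi_A\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|^2\le12\mathcal E+27S.\tag{14}$$

*Descent.* Write $\mathcal L_t=\mathcal L_\rho(x_t,y_t,\lambda_t)$. The $y$-update does not increase $\mathcal L_\rho$. The $x$-update minimizes a quadratic with Hessian $\mu I+\rho A^TA$, so it changes $\mathcal L_\rho$ by at most
$$-\langle e_t,s_t\rangle-(\mu-L/2)\|s_t\|^2-\tfrac\rho2\|As_t\|^2.$$
Adding the dual update and using $-\langle e_t,s_t\rangle\le\|e_t\|^2/\mu+\mu\|s_t\|^2/4$ gives
$$\mathcal L_{t+1}\le\mathcal L_t-\frac\mu4\|s_t\|^2-\frac\rho2\|As_t\|^2+\frac{\|e_t\|^2}\mu+\frac{\|\lambda_{t+1}-\lambda_t\|^2}\rho.\tag{15}$$

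*Terminal value.* Let $w=A^+(Ax_T+By_T-c)$, so that $\|Aw\|^2\ge\phi_A\|w\|^2$. Smoothness gives $f^*\le f(x_T)-\langle\nabla f(x_T),w\rangle+\frac L2\|w\|^2$. Since $\rho\phi_A\ge2L$,
$$\mathcal L_T\ge f^*+g^*-\langle R_T,w\rangle+\frac{\rho\phi_A-L}{2}\|w\|^2\ge f^*+g^*-\frac{\|R_T\|^2}{\rho\phi_A}.$$
Also $\mathcal L_0\le f^*+g^*+\Delta$. Sum (15), multiply by $\mu$, and apply (13) and (14):
$$\frac S4+\frac{S_A}2\le\mu\Delta+\mathcal E+\frac{14\mathcal E+35S}{280}.$$
Rearranging proves the first claim.

*Output residual.* Since $\hat\lambda_t=\lambda_{t+1}+\rho As_t$,
$$\nabla f(\hat x_t)-A^T\hat\lambda_t=[\nabla f(\hat x_t)-\nabla f(x_{t+1})]-R_{t+1}-\rho A^TAs_t.$$
We have $\|\hat x_t-x_{t+1}\|\le\|\lambda_{t+1}-\lambda_t\|/(\rho\sqrt{\phi_A})$. By (13) and (14), the sums of squares of the three terms are at most $\mathcal E+S$, $2\mathcal E+8S$ and $280\kappa S_A$, respectively. The squared residuals thus sum to at most $9\mathcal E+27S+840\kappa S_A$. This proves the second claim, because $\kappa\ge1$. $\blacksquare$

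### A.4 Proof of Theorem 1

The output is feasible because $AA^+$ projects onto $\operatorname{Im}A$. Fermat's rule for the $y$-update gives $B^T\hat\lambda_t\in\partial g(\hat y_t)$.

Apply (12) and the first inequality of Lemma 3 inductively in the horizon. This shows that every $e_t$ and $s_t$ has a finite second moment.

Since $\mu\ge5\Gamma$, Lemma 2 gives $\mathbb E\mathcal E\le2T\nu+\mathbb ES/25$. The first inequality of Lemma 3 then yields
$$\mathbb E(S+4S_A)\le\tfrac{25}{16}(8\mu\Delta+18T\nu)\le30(\mu\Delta+T\nu).$$
Substituting into its second inequality and dividing by $T$ proves (10). The stated parameters make the right side of (10) at most $\epsilon$.

The number of calls is at most $b+3MT$. Since $\Lambda\sqrt b\ge L$, the condition $M\le M_*$ implies $M\mu=O(\Lambda\sqrt b)$. Hence
$$b+3MT=O(b+\kappa\Lambda\sqrt b\,\Delta/\epsilon).$$
By (4), $\tau(\epsilon/k)\le\sqrt k\,\tau(\epsilon)$ for $k\ge1$. As $b=\Theta(\kappa\sigma^2/\epsilon)$, we obtain $\Lambda=O(\sqrt\kappa\,(L+\sigma\tau(\epsilon)))$. This proves the bound $O(\kappa^2\mathcal N(\epsilon))$.

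Finally, taking $p=1$ in (4) gives $\Lambda\le2L\sqrt b$. For $M=M_*$, it follows that $\Gamma\le6c_KL$, so $\mu=O(L)$. $\blacksquare$

## Appendix B: Convergence Analysis of Sliding KT-ADMM

### B.1 Proof of Lemma 4

Fix $t$ and omit it from the inner indices. Put $w_i=v_t-A^T\lambda_i$ and $\delta_k=z_k-x_t$. Then $\delta_k=-\sum_{i<k}w_i/(m\mu)$, and the first claim follows from Cauchy–Schwarz.

Let $h=P-f$. Using $y_i$ as a candidate in the minimum defining $h(z_{i+1})$, and using $\rho\|A\|^2\le m\mu$, we get
$$h(z_{i+1})\le h(z_i)-\langle A^T\lambda_i,z_{i+1}-z_i\rangle+\frac{m\mu}2\|z_{i+1}-z_i\|^2.$$
Add $\langle v_t,z_{i+1}-z_i\rangle$ to both sides and sum over $i<k$:
$$h(z_k)+\langle v_t,\delta_k\rangle\le h(x_t)-\frac{Y_k}{2\mu}.$$
Since $L\le\mu/4$, smoothness and Young's inequality give
$$f(z_k)-\langle v_t,\delta_k\rangle\le f(x_t)-\langle e_t,\delta_k\rangle+\frac L2\|\delta_k\|^2\le f(x_t)+\frac{2\|e_t\|^2}\mu+\frac\mu4\|\delta_k\|^2.$$
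Add the last two displays and apply the first claim. $\blacksquare$

### B.2 Proof of Theorem 2

We have $P\ge f^*+g^*$, and feasibility gives $P(x_0)\le f^*+g^*+\Delta$. Lemma 4 and (12) show inductively that all second moments below are finite.

Put $Y=\sum_{t<T}\mathbb EY_{t,m}$ and $\bar{\mathcal E}=\sum_{t<T}\mathbb E\|e_t\|^2$. Lemmas 4 and 2 give
$$Y\le4\mu\Delta+8\bar{\mathcal E},\qquad \bar{\mathcal E}\le2T\nu+Y/25.$$
It follows that
$$Y\le6\mu\Delta+24T\nu,\qquad \bar{\mathcal E}\le\mu\Delta/4+3T\nu.$$

Let $(z,y,\lambda)$ be the output. Fermat's rule gives $B^T\lambda\in\partial g(y)$. Moreover,
$$\nabla f(z)-A^T\lambda=(v_t-A^T\lambda)-e_t+[\nabla f(z)-\nabla f(x_t)].$$
Using Lemma 4 and $L\le\mu/5$, we obtain
$$\mathbb E\|\nabla f(z)-A^T\lambda\|^2\le\frac3T\Big(Y+\bar{\mathcal E}+\frac Y{25}\Big)\le\frac{20\mu\Delta}T+84\nu\le\epsilon.$$

Since $\epsilon\le L\Delta$, we have $T\le41\mu\Delta/\epsilon$. Thus $T\nu\le\mu\Delta/4$ and $\bar{\mathcal E}\le\mu\Delta$. Summing Lemma 4 up to the output index gives
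$$\frac\rho2\,\mathbb E\|Az+By-c\|^2\le\mathbb EP(z)-f^*-g^*\le\Delta+\frac{2\bar{\mathcal E}}\mu\le3\Delta.$$
The choice $\rho=6\Delta/\epsilon$ gives the remaining condition of Definition 1.

The calls are counted as in A.4, with absolute constants in place of $\kappa$. The number of sweeps is
$$mT\le T+\rho\|A\|^2T/\mu\le T+246\|A\|^2\Delta^2/\epsilon^2.\qquad\blacksquare$$

### B.3 Proof of Theorem 3

Now $e_0=0$, and a refresh resets the error to zero. In the notation of A.2,
$$\mathbb E_t\|e_{t+1}\|^2\le(1-\alpha)\Big[(1+\tfrac\alpha2)\|e_t\|^2+(1+\tfrac2\alpha)\|\beta_t\|^2+\frac{c_K^2\Lambda^2}{M}\|s_t\|^2\Big].$$
Since $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$ and $(1-\alpha)(1+2/\alpha)\le2/\alpha$, inequality (12) holds with $\nu=0$. Lemma 2 and the argument of B.2 therefore apply with $\nu=0$.

Each outer iteration costs at most $2M+\alpha n=3M$ component gradients in expectation. The total is at most $n+3MT=O(n+\sqrt n\,\Lambda\Delta/\epsilon)$. $\blacksquare$

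## Appendix C: Analysis of the Lower Bound

### C.1 Proof of Lemma 5

We start from the form of chain used in [16]. For functions $\psi,\chi$, and with $z_0=1$, set
$$\Phi(z)=-\sum_{j=1}^H\big[\psi(z_{j-1})\chi(z_j)-\psi(-z_{j-1})\chi(-z_j)\big].$$
Then
$$-\partial_j\Phi=\psi(z_{j-1})\chi'(z_j)+\psi(-z_{j-1})\chi'(-z_j)+\psi'(z_j)\chi(z_{j+1})+\psi'(-z_j)\chi(-z_{j+1}),\tag{16}$$
where the last two terms are absent for $j=H$.

Fix smooth, nonnegative, nondecreasing functions $\psi_0,\chi_0$ with compactly supported derivatives. Require $\psi_0=0$ on $(-\infty,1/2]$, $\psi_0=1$ on $[1,\infty)$, and $\chi_0'\ge1$ on $[-1,1]$. For this pair, all terms of (16) are nonnegative. At the first index $j$ with $|z_j|<1$, we have $|z_{j-1}|\ge1$, so one of the first two terms is at least one.

For $\omega>0$, define
$$\chi=J_\omega*\chi_0,\qquad \tilde\psi=J_\omega*\psi_0,\qquad \psi(t)=\tilde\psi(t)-\tilde\psi(0)-\tilde\psi'(0)\sin t.$$
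As $\omega\to0$, the functions $\psi,\chi$ and their first derivatives converge uniformly to those of the original pair. Fix $\omega$ so small that (16) changes by at most $1/4$. This choice is independent of $H$, and it proves (d). Since $\psi(0)=\psi'(0)=0$, formula (16) also proves (c).

Repeated use of $J_\omega=K_\omega*J_\omega$ gives
$$\|\chi^{(i)}\|_\infty\le(\|K'\|_1/\omega)^i\,\|\chi_0\|_\infty,$$
and likewise for $\tilde\psi$. Thus some absolute constant $C$ satisfies $\|\psi^{(i)}\|_\infty,\|\chi^{(i)}\|_\infty\le C^{i+1}$ for all $i\ge0$. This proves (a). With $u_0=0$, Leibniz's rule gives, for $k\ge2$,
$$|\partial_u^k\Phi|\le2C^{k+2}\sum_j(|u_{j-1}|+|u_j|)^k\le2C^{k+2}\,2^k\|u\|^k.$$
Taking $C_0$ large enough proves (b). $\blacksquare$

### C.2 Proof of Theorem 4

The random rotation and the first Bernoulli mask below follow [4, 16].

*Step 1: the function.* Let $U=(u_1,\dots,u_H)\in\mathbb R^{d\times H}$ have orthonormal columns, with $d\ge3$. Set $R_0=8C_0\sqrt H+1$ and $R=8(R_0+C_0H)$. Define
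$$W(x)=\frac{\sin(\|x\|/R)}{\|x\|/R},\qquad F(x)=W(x)\Phi(U^Tx)+\frac{\|x\|^2}8,$$
with $W(0)=1$.

On any three-dimensional subspace, $W(x)$ is the average of $\cos(\langle v,x\rangle/R)$ over unit vectors $v$ in that subspace. Every line lies in such a subspace. Hence $|\partial_u^kW|\le R^{-k}$ for all unit $u$ and all $k\ge0$. Direct calculation also gives $|W(x)|\le R/\|x\|$ and $\|\nabla W(x)\|\le2/\|x\|$.

By Lemma 5(a), both $|\Phi|$ and $\|\nabla\Phi\|$ are at most $R$. For $k\ge2$, Leibniz's rule and Lemma 5(b) therefore give $|\partial_u^kF|\le(2+C_0)^k$ for unit $u$. Polarization increases this bound by at most $k^k/k!\le e^k$. With $C_1=e^2(2+C_0)^2$, we obtain
$$\|\nabla^{p+1}F\|\le C_1^p\quad\text{for all }p\ge1,\qquad F(0)-\inf F\le2C_0H.\tag{17}$$

We next show that
$$\|x\|\ge R_0\ \text{ or }\ |\langle u_H,x\rangle|<1\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\tfrac14.\tag{18}$$
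The gradient of $W(x)\Phi(U^Tx)$ has norm at most $2C_0\sqrt H$, which settles the case $\|x\|\ge R_0$. Otherwise $W(x)\ge7/8$, and the index $j$ from Lemma 5(d) satisfies
$$|\langle u_j,\nabla F(x)\rangle|\ge\frac78\cdot\frac34-\frac18-\frac14>\frac14.$$

*Step 2: the oracle.* Fix $q\in(0,1/8]$, and put $N=\lfloor H/(8q)\rfloor$ and $q'=1/(8N)$. We choose $\theta\in(0,1)$ and $R_1\ge R_0$ below.

For $\|x\|\le R_1$, let $z=U^Tx$. Let $k$ be the largest index with $|z_k|>\theta$, or zero if there is none. Put $\bar z=(z_1,\dots,z_k,0,\dots,0)$ and
$$V_0=\frac x4+\Phi(\bar z)\nabla W(x)+W(x)\sum_{j\le k}\partial_j\Phi(\bar z)u_j,\qquad V_1=W(x)\,\partial_{k+1}\Phi(\bar z)\,u_{k+1},$$
with $V_1=0$ if $k=H$. For $\|x\|>R_1$, put $V_0=x/4$ and $V_1=0$. In both cases, let $V_2=\nabla F(x)-V_0-V_1$.

In the first case, Lemma 5(c) gives
$$V_2=[\Phi(z)-\Phi(\bar z)]\nabla W(x)+W(x)\,U[\nabla\Phi(z)-\nabla\Phi(\bar z)],$$
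where $\|z-\bar z\|\le\theta\sqrt H$ and both $\Phi$ and $\nabla\Phi$ are Lipschitz. In the second case, $\|V_2\|\le(C_0\sqrt H R+2C_0H)/R_1$. We can therefore choose $\theta$ and $R_1$, independently of $d$ and $U$, so that $\|V_2\|^2\le q'$ everywhere.

Let the oracle seed be a pair $(\xi,\xi')$ of independent Bernoulli variables with means $q$ and $q'$. Define
$$G_F(x,(\xi,\xi'))=V_0+\frac\xi qV_1+\frac{\xi'}{q'}V_2.$$
This oracle is unbiased, and its variance is at most $C_0^2/q+1\le2C_0^2/q$.

*Step 3: the algorithm does not reach the end of the chain.* Draw $U$ uniformly, and consider an algorithm making at most $N$ calls. It uses at most $N$ rounds. Pad with empty rounds if necessary, and treat its output $\hat x$ as a query in round $N+1$.

By a union bound and Markov's inequality, with probability at least $3/4$ all $N$ variables $\xi'$ vanish and fewer than $H$ of the variables $\xi$ equal one. Condition on such seeds and on the algorithm's internal randomness. Let $k_i<H$ count the rounds before round $i$ in which $\xi=1$.

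Consider an auxiliary run. In round $i$, it receives $V_0+\xi V_1/q$, computed after replacing $z_j$ by zero for every $j>k_i$. These answers use only $u_1,\dots,u_{k_{i+1}}$. By induction, the queries in round $i$ are functions of $u_1,\dots,u_{k_i}$.

Conditionally on these columns, each $u_j$ with $j>k_i$ is uniform on the unit sphere of their orthogonal complement. For an auxiliary query $x$ in round $i$ with $\|x\|\le R_1$, Markov's inequality gives
$$\Pr\big(|\langle u_j,x\rangle|>\theta\big)\le\frac{R_1^2}{\theta^2(d-H)}.$$
Choose $d\ge H+4(N+1)^2HR_1^2/\theta^2$. With probability at least $3/4$, none of these events occurs for any round, query and index.

On that event, zeroing the later coordinates changes neither $k$ nor $\bar z$. Queries with $\|x\|>R_1$ receive $x/4$ in both runs. The true and auxiliary runs therefore coincide, by induction on the rounds. Their output satisfies $\|\hat x\|>R_1$ or $|\langle u_H,\hat x\rangle|\le\theta$.

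By (18), $\|\nabla F(\hat x)\|\ge1/4$ with overall probability at least $1/2$. Hence some fixed $U$ satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\ge1/32.\tag{19}$$

*Step 4: scaling.* Write $\tau=\tau(\epsilon)$ and set
$$a=12\sqrt\epsilon,\qquad \ell=\frac{12C_1}\tau,\qquad H=\Big\lfloor\frac{\Delta}{2C_0a\ell}\Big\rfloor,\qquad q=\frac{2C_0^2a^2}{\sigma^2}.$$
For a sufficiently small absolute constant $c_*$, the hypothesis ensures $H\ge1$, $q\le1/8$, and $H/(8q)\ge c_*\sigma^2\tau\Delta/\epsilon^{3/2}$.

Take $f(x)=a\ell F(x/\ell)$, the oracle $aG_F(x/\ell,\cdot)$, and $x_0=y_0=0$. The variance is at most $\sigma^2$. By (17), the initial gap is at most $\Delta$, and for every $p\ge1$,
$$\|\nabla^{p+1}f\|\le12\sqrt\epsilon\,(\tau/12)^p\le\sqrt\epsilon\,\tau^p\le L_p.$$
With $g=0$, $A=I$, $B=-I$ and $c=0$, Assumptions 1–4 hold.

An $\epsilon$-stationary output would satisfy $\mathbb E\|\lambda\|^2\le\epsilon$ and $\mathbb E\|\nabla f(x)-\lambda\|^2\le\epsilon$, and hence $\mathbb E\|\nabla f(x)\|^2\le4\epsilon$. But (19) gives $\mathbb E\|\nabla f(x)\|^2\ge a^2/32=4.5\epsilon$, a contradiction. $\blacksquare$
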